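\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ulo}{\underline{u}}
\newcommand{\uhi}{\bar{u}}
\newcommand{\vlo}{\underline{v}}
\newcommand{\vhi}{\bar{v}}
\newcommand{\alo}{\underline{a}}
\newcommand{\ahi}{\bar{a}}
\newcommand{\rlo}{\underline{r}}
\newcommand{\ve}{v^{\mathrm{e}}}
\newcommand{\re}{\operatorname{Re}}

\title{Nearly Maximal Robust Safety for Linearized Mixed-Autonomy Traffic with Delays and Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
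\maketitle

\begin{abstract}
A connected and automated vehicle (CAV) that leads $N$ human-driven vehicles (HVs) must keep its distance from an unpredictable head vehicle without endangering the HVs. Existing control barrier function designs for this task under actuator and sensor delays give only sufficient conditions, and their HV constraints must be relaxed because they can conflict with the CAV constraint. For the linearized model with known constant delays and noise-free partial measurements, we give a necessary and sufficient condition for robust safety of all $N+1$ vehicles. We then design a sampled-data safety filter in which every constraint is hard. The design assumes uniformly stable drivers, a detectable measurement, finite speed and input limits, and a lowest head-vehicle speed whose equilibrium is safe with margin $\eps$. Whenever any causal controller can guarantee margin $\eps$, the filter is feasible and safe for all time, and it does not override an admissible nominal input while that margin is available. Although errors can grow exponentially along the chain, a sampling period of order $\eps/N$ and linear programs with $O(N^2\eps^{-1}(\eps^{-1}+\ln N))$ variables suffice. For identical string-unstable drivers, the order $1/N$ of the sampling period cannot be improved.
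\end{abstract}

\section{Introduction}

A single connected and automated vehicle (CAV) can smooth the motion of the human-driven vehicles (HVs) behind it, as both experiments~\cite{stern} and analysis~\cite{lcc} have shown. The same influence ties the safety of these HVs to the CAV. When the head vehicle brakes, the CAV must slow down fast enough to protect its own gap, and its maneuver then travels through a chain of drivers who may amplify it.

Control barrier functions (CBFs)~\cite{ames} are a common way to add safety to a given nominal controller. Zhao, Yu, and Molnar~\cite{stc} constructed CBF constraints for a CAV and its followers. Real vehicles also have delays in actuation and communication. Molnar \emph{et al.}~\cite{molnar} combined CBFs with a predictor for one vehicle behind an uncertain leader. Zhao and Yu~\cite{rstc}, whose work is our starting point, treated the whole chain with actuator delay, sensor delay, and head-vehicle disturbances. Their robust safety-critical traffic control (RSTC) theorems~\cite[Theorems 3 and 5]{rstc} give $N+1$ inequalities on the scalar input that are sufficient for safety of the CAV and $N$ followers.

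These theorems do not say whether the inequalities can be met. In the implemented controller, the input is unbounded and the $N$ HV inequalities carry slack variables, so HV safety is not guaranteed. Later work has settled feasibility in other settings. For two cooperating CAVs, the CAV and platoon constraints are jointly feasible, but the HV constraints are still relaxed~\cite{pair}. Kiss \emph{et al.}~\cite{kiss} characterize the compatibility of one state constraint and one input constraint under input delay. Barkai \emph{et al.}~\cite{barkai} find the exact safe set of a delay-free pair and extend safety to automated followers with zero spacing error. Exact analysis through worst-case braking goes back at least to~\cite{lygeros}, and order-preserving systems with imperfect information are treated in~\cite{hafner}. In a chain of oscillatory drivers, however, the headways are not monotone in the input, so the CAV cannot simply rely on full braking.

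Another approach is to keep a safe backup plan, as in predictive safety filters and fail-safe planning~\cite{wabersich,pek}; see~\cite{ohnemus,xu} for recent multi-vehicle versions. Maximal invariant sets of linear systems can also be approximated numerically~\cite{rungger,fiacchini}, including under sampling~\cite{kaynama} and input delay~\cite{liu}. The difficulty in traffic is to bound what is lost by a finite horizon and a finite sampling rate. A string-unstable chain multiplies errors by a factor exponential in $N$, so a direct error estimate asks for an exponentially small sampling period. To our knowledge, no filter of polynomial size has been shown to approach the maximal safe set of this system.

We study the linearized model of~\cite{rstc}, with known constant delays and noise-free measurements. The contributions are as follows.
\begin{itemize}
\item We replace the sufficient conditions of~\cite{rstc} by a necessary and sufficient one (Theorem~\ref{thm:exact}). It allows any delayed partial measurement, with or without input and speed limits.
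\item Our main result (Theorem~\ref{thm:filter}) is a filter without slack variables, of size polynomial in $N$ and $1/\eps$, that keeps all vehicles safe whenever any controller can do so with margin $\eps$. It assumes uniformly stable drivers, detectability, finite speed and input limits, and a lowest head-vehicle speed whose equilibrium has margin $\eps$.
\item The filter's sampling period has order $1/N$, which is optimal for identical string-unstable drivers (Theorem~\ref{thm:lower}). We also show, with the driver parameters of~\cite{rstc}, that the unrelaxed full-state RSTC constraints can fail for every tuning in a situation where our filter succeeds (Proposition~\ref{prop:cbf} and Example~\ref{ex:ovm}).
\end{itemize}
The worst-case braking argument and the backup-plan architecture come from the works above. The main new step is the approximation analysis, whose error does not grow along the chain. It uses a classical cutoff function~\cite[Sec.~1.3]{hormander} and adapts noise shaping with quadratically spaced taps from sigma-delta quantization~\cite{gunturk,deift}.

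Section~\ref{sec:model} states the model, and Section~\ref{sec:prelim} recalls the CBF constraints of~\cite{rstc}. Section~\ref{sec:main} presents the exact condition and the filter. Section~\ref{sec:analysis} gives the comparison and the lower bound. The longer proofs are in the appendices.

\section{Mixed-autonomy traffic with delays and limits}\label{sec:model}

Vehicle $-1$ is the head vehicle, vehicle $0$ is the CAV, and vehicles $1,\dots,N$ are the following HVs, with $N\ge1$. Vehicle $i$ has speed $v_i$ and gap $s_i$ to its predecessor. Let $\tilde s_i=s_i-s_i^*$ and $\tilde v_i=v_i-v^*$ be the deviations from an equilibrium, and let $r=\tilde v_{-1}$.

{\bf Actuator delay:} With a delay $\tau_u>0$, the linearized dynamics are
\begin{align}
\dot{\tilde s}_0&=r-\tilde v_0, & \dot{\tilde v}_0&=u(t-\tau_u),\notag\\
\dot{\tilde s}_i&=\tilde v_{i-1}-\tilde v_i, &
\dot{\tilde v}_i&=a_{i1}\tilde s_i-a_{i2}\tilde v_i+a_{i3}\tilde v_{i-1},\label{eq:hv}
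\end{align}
for $i=1,\dots,N$. For $x=[\tilde s_0,\tilde v_0,\dots,\tilde s_N,\tilde v_N]^\top$, we write them as
\begin{equation}\label{eq:system}
\dot x(t)=Ax(t)+Bu(t-\tau_u)+Dr(t).
\end{equation}
Here $D$ and $B$ are the first and second coordinate vectors, and $AD=0$.

{\bf Sensor delay:} The CAV observes $r(t)$ and
\begin{equation}\label{eq:y}
y(t)=\sum_{j=1}^J C_jx(t-\tau_{y,j}),\qquad t\ge0,
\end{equation}
where $\tau_{y,j}\ge0$. The main example in~\cite{rstc} is
\begin{equation}\label{eq:ymin}
y(t)=[\tilde s_0(t),\ \tilde v_0(t),\ \tilde v_N(t-\tau_y)]^\top.
\end{equation}
All coefficients and delays are known.

{\bf Safety constraints:} For $i=0,\dots,N$ and time headways $\psi_i>0$, we require
\begin{equation}\label{eq:constraints}
h_i(x):=s_i-\psi_iv_i\ge0,\qquad \vlo\le v_i\le\vhi,
\end{equation}
together with $\ulo\le u\le\uhi$. Any of the four limits may be infinite, and the problem of~\cite{rstc} is the case in which all four are. We list the functions $h_i$, $v_i-\vlo$, and $\vhi-v_i$ as $g_\ell(x)$, omitting those with infinite limits. Units are fixed throughout.

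A \emph{controller} is any rule that determines $u(t)$ from the records of $y$ and $r$ up to time $t$ and produces a measurable, locally bounded input. Since $\tau_u>0$, the closed loop has a unique solution by the method of steps. No controller affects $x$ on $[0,\tau_u]$, where~\cite{rstc} assumes safety. We therefore impose~\eqref{eq:constraints} for $t\ge\tau_u$.

\section{Preliminaries on Predictor-Based CBF Constraints}\label{sec:prelim}

Suppose that $\alo\le\dot r\le\ahi$. The full-state design of~\cite{rstc} uses the predictor
\[
x_p(t)=e^{A\tau_u}x(t)+\int_{-\tau_u}^0e^{-A\theta}Bu(t+\theta)\diff\theta+\tau_uDr(t),
\]
which equals $x(t+\tau_u)$ when $r$ is constant on $[t,t+\tau_u]$. Given weights $\eta_i>0$, define
\[
q_0=h_0(x_p)+\tfrac12\alo\tau_u^2,\qquad q_i=h_i(x_p)-\eta_iq_0\quad(i\ge1).
\]
The constraints of~\cite[Theorem 3]{rstc} are affine in $u(t)$. As shown in the proof of that theorem, they imply
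\begin{equation}\label{eq:cbf}
\dot q_i\ge-\alpha_i(q_i),\qquad i=0,\dots,N,
\end{equation}
where each $\alpha_i$ is strictly increasing with $\alpha_i(0)=0$. Hence the $q_i$ stay nonnegative if they start so, and the headway constraints follow.

The constraint for $i=0$ bounds $u$ from above, and the others bound it from below. Moreover, $q_i\ge0$ places an \emph{upper} bound on the CAV's headway, which safety does not require. We return to this point in Section~\ref{sec:analysis}.

\section{Exact and nearly maximal robust safety under delays and disturbances}\label{sec:main}

Section~\ref{sec:exact} determines when robust safety is possible. Section~\ref{sec:filter} turns this condition into a finite safety filter.

\subsection{Exact condition for robust safety}\label{sec:exact}

\begin{assumption}\label{as:r}
For $t\ge0$, the disturbance $r$ is locally absolutely continuous and satisfies $\alo\le\dot r\le\ahi$ and $r\ge\rlo$. The bounds $\alo<0<\ahi$ and $\rlo\in[-\infty,\infty)$ are known.
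\end{assumption}

\begin{assumption}\label{as:init}
The state $x(0)$ lies in a known nonempty compact set $X_0$. The model~\eqref{eq:system} holds for $t\ge-\max_j\tau_{y,j}$. The histories of $u$ for $t<0$ and of $r$ for $t\le0$ are known, measurable, and locally bounded.
\end{assumption}

In~\cite{rstc}, $\rlo=-\infty$, and $X_0$ is either a point or a ball around the initial estimate. We call $r$ \emph{admissible} if it continues the given history and satisfies Assumption~\ref{as:r}.

\begin{definition}[Guaranteed margin]
A controller \emph{guarantees margin} $\mu\ge0$ if, for every $x(0)\in X_0$ and every admissible $r$, we have $u(t)\in[\ulo+\mu,\uhi-\mu]$ for $t\ge0$ and $g_\ell(x(t))\ge\mu$ for all $\ell$ and $t\ge\tau_u$. \emph{Robust safety} means margin $0$.
\end{definition}

We first determine what the measurement reveals, using the output transformation of~\cite{watanabe,rstc}. The forced response
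\[
x^{\mathrm f}(t)=\int_0^te^{A(t-\theta)}\big(Bu(\theta-\tau_u)+Dr(\theta)\big)\diff\theta
\]
is known to the CAV, also for negative $t$. With $\bar C=\sum_jC_je^{-A\tau_{y,j}}$, we have
\begin{equation}\label{eq:Y}
Y(t):=y(t)-\sum_jC_jx^{\mathrm f}(t-\tau_{y,j})=\bar Ce^{At}x(0).
\end{equation}
The Gramian $W(t)=\int_0^te^{A^\top\theta}\bar C^\top\bar Ce^{A\theta}\diff\theta$ therefore satisfies
\begin{equation}\label{eq:gram}
W(t)x(0)=\int_0^te^{A^\top\theta}\bar C^\top Y(\theta)\diff\theta.
\end{equation}
For every $t>0$, the kernel of $W(t)$ is the unobservable subspace $\mathcal N$ of $(\bar C,A)$. Thus a record of any positive length determines the \emph{class}
\[
X=X_0\cap(x(0)+\mathcal N).
\]
The classes partition $X_0$. They are single points if $(\bar C,A)$ is observable.

Next, we predict under the hardest braking that can begin at time $t$:
\[
r^{[t]}(\theta)=\begin{cases}r(\theta),&\theta\le t,\\ \max\{r(t)+\alo(\theta-t),\ \rlo\},&\theta>t.\end{cases}
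\]
Let $P(t,X)$ be the set of states $x(t+\tau_u)$ obtained from~\eqref{eq:system} with $x(0)\in X$, the input recorded before $t$, and the disturbance $r^{[t]}$. It is a known translate of $e^{A(t+\tau_u)}X$. A \emph{plan} is a measurable, locally bounded function $w$ on $[0,\infty)$, regarded as the future input $u(t+\cdot)$. It generates the delay-free predictions
\begin{equation}\label{eq:xi}
\begin{aligned}
\dot\xi(\theta)&=A\xi(\theta)+Bw(\theta)+Dr^{[t]}(t+\tau_u+\theta),\\
\xi(0)&\in P(t,X).
\end{aligned}
\end{equation}

\begin{definition}[Margin of a class]
A plan \emph{has margin} $\mu$ if it takes values in $[\ulo+\mu,\uhi-\mu]$ and every solution of~\eqref{eq:xi} satisfies $g_\ell(\xi(\theta))\ge\mu$ for all $\ell$ and $\theta\ge0$. The class $X$ \emph{has margin $\mu$ at time $t$} if such a plan exists.
\end{definition}

This is a convex feasibility problem in $w$ with a single disturbance signal.

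\begin{theorem}[Necessary and sufficient condition for robust safety]\label{thm:exact}
Under Assumptions~\ref{as:r} and~\ref{as:init}, for any $\mu\ge0$, some controller guarantees margin $\mu$ for~\eqref{eq:system}--\eqref{eq:y} if and only if every class has margin $\mu$ at time $0$.
\end{theorem}

\begin{proof}
Since $e^{At}D=D$, two solutions with the same initial state and input, and with disturbances $r$ and $r'$, differ by $D\int_0^t(r-r')\diff\theta$. Every $g_\ell$ is nondecreasing in the direction $D$. Assumption~\ref{as:r} also gives
\begin{equation}\label{eq:order}
r^{[t]}\le r^{[t']}\le r\qquad\text{for }0\le t\le t'.
\end{equation}

For necessity, fix a class $X$ and take the admissible disturbance $r^{[0]}$. Let $w$ be the closed-loop input for one initial state in $X$. By~\eqref{eq:Y}, this input produces the same measurement from every state in $X$. It is therefore the closed-loop input for all of them, and it is a plan with margin $\mu$.

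For sufficiency, choose a plan $w_X$ with margin $\mu$ for each class. Let $u(0)$ be any value in $[\ulo+\mu,\uhi-\mu]$. For $t>0$, identify $X$ from~\eqref{eq:gram} and set $u(t)=w_X(t)$. This gives margin $\mu$ against $r^{[0]}$, and hence against every admissible $r$ by~\eqref{eq:order}.
\end{proof}

\begin{remark}[Effects of the two delays]
The actuator delay enters the condition only through the prediction~\eqref{eq:xi}, and the sensor delays enter only through $\mathcal N$. Suppose that each component of $y$ involves a single delay, as in~\eqref{eq:ymin}. An analytic function $c^\top e^{A(t-\tau)}x$ vanishes identically if and only if $c^\top e^{At}x$ does. Thus $\mathcal N$ is independent of the sensor delays, and they do not reduce the achievable margin at all.
\end{remark}

\begin{remark}[Nonlinear drivers]
If the initial state is known, the proof uses only that the HV motion is determined by $v_0$. In that case Theorem~\ref{thm:exact} also holds for any well-posed nonlinear car-following models, with the predictions computed from those models.
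\end{remark}

\subsection{A nearly maximal safety filter}\label{sec:filter}

The controller in the preceding proof ignores the nominal input and needs an infinite-dimensional plan. To obtain a finite filter, we add two assumptions.

\begin{assumption}\label{as:drivers}
For some $\kappa\ge1$, all $a_{i1}$, $a_{i2}$, and $\psi_i$ lie in $[1/\kappa,\kappa]$, and all $a_{i3}$ lie in $[0,\kappa]$. The pair $(\bar C,A)$ is detectable.
\end{assumption}

Each driver is then stable, but the drivers may be heterogeneous and string unstable. Detectability is also required by the observer in~\cite{rstc}, and it holds for~\eqref{eq:ymin} when the drivers are stable. It implies that all states in a class have the same CAV speed, because $e^{At}x\to0$ for $x\in\mathcal N$ while the CAV speed component of $e^{At}x$ is constant.

For finite $\rlo$, let $\ve=v^*+\rlo$ be the lowest head-vehicle speed. The HV equilibrium gaps at this speed are $s_i^{\mathrm e}=s_i^*+(a_{i2}-a_{i3})\rlo/a_{i1}$.

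\begin{assumption}\label{as:floor}
The numbers $\rlo,\ulo,\uhi,\vlo,\vhi$ are finite. For a given $\eps\in(0,1]$ and all $i\ge1$,
\[
\min\{s_i^{\mathrm e}-\psi_i\ve,\ \ve-\vlo,\ \vhi-\ve,\ -\ulo,\ \uhi\}\ge\eps.
\]
\end{assumption}

In particular, if the head vehicle may stop completely, the lower speed limit in the linear model must allow a tolerance of $\eps$ below zero.

Let $z_i=[s_i-s_i^{\mathrm e},\ v_i-\ve]^\top$ for $i\ge1$, let $|\cdot|$ denote the maximum norm, and set
\[
R=1+(\vhi-\vlo)(1+2\kappa+2\kappa^2).
\]
Fix a sampling period $\Delta$ and an integer $K$, and let $t_k=k\Delta$. At time $t_k$, consider plans that equal $w_j$ on $[j\Delta,(j+1)\Delta)$ for $0\le j<K$ and vanish afterwards. For every solution of~\eqref{eq:xi} with $t=t_k$, and for all $\ell$ and $i\ge1$, impose
\begin{subequations}\label{eq:lp}
\begin{align}
&\ulo\le w_j\le\uhi, &&0\le j<K,\label{eq:lpa}\\
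&g_\ell(\xi(j\Delta))\ge\eps/2,\quad|z_i(j\Delta)|\le R, &&0\le j\le2K,\label{eq:lpb}\\
&v_0(K\Delta)=\ve,\label{eq:lpc}
\end{align}
\end{subequations}
where $z_i$ and $v_0$ are evaluated along $\xi$. The state $\xi(j\Delta)$ is affine in $(\xi(0),w)$. Requiring a scalar inequality for all $\xi(0)$ thus only replaces its constant term by the minimum of an affine function over $X$. This minimum is explicit when $X_0$ is a point or a Euclidean ball. So~\eqref{eq:lp} consists of $O(NK)$ linear constraints on $K$ variables.

Let $\mathcal U_k$ be the set of first entries $w_0$ of solutions of~\eqref{eq:lp}. If nonempty, it is a closed interval whose endpoints are found by two linear programs (LPs). Given any nominal input $u_{\mathrm{nom}}$, the filter applies
\begin{equation}\label{eq:filter}
u(t)=\underset{u\in\mathcal U_k}{\operatorname{argmin}}\;|u-u_{\mathrm{nom}}(t_k)|^2,\qquad t\in[t_k,t_{k+1}).
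\end{equation}
For $k\ge1$, the class $X$ is known from~\eqref{eq:gram}. For $k=0$ it is not yet known, and the filter uses $[\ulo,\uhi]$ in place of $\mathcal U_0$.

\begin{theorem}[Feasibility, safety, and near-maximality of the filter]\label{thm:filter}
Let Assumptions~\ref{as:r}--\ref{as:floor} hold. There are $c_1,c_2>0$, depending only on $\kappa,\ulo,\uhi,\vlo,\vhi$, such that if
\begin{equation}\label{eq:design}
\Delta\le c_1\frac{\eps}{N},\qquad K\Delta\ge c_2N\Big(\frac1\eps+\ln N\Big),
\end{equation}
then the following statements hold for every $x(0)\in X_0$, with class $X$, and every admissible $r$.
\begin{enumerate}
\item[(i)] If $X$ has margin $\eps$ at time $t_k$, then $\mathcal U_k=[\ulo,\uhi]$.
\item[(ii)] If a value in $\mathcal U_k$ is applied on $[t_k,t_{k+1})$, then~\eqref{eq:constraints} holds for all vehicles throughout $[t_k+\tau_u,t_{k+1}+\tau_u]$, and $\mathcal U_{k+1}\neq\emptyset$.
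\item[(iii)] If some controller guarantees margin $\eps$, then the filter~\eqref{eq:filter} is feasible at every step, respects the input limits, and ensures~\eqref{eq:constraints} for all vehicles and all $t\ge\tau_u$.
\end{enumerate}
In particular, $K=O(N^2\eps^{-1}(\eps^{-1}+\ln N))$ variables suffice, independently of the delays.
\end{theorem}

\begin{proof}
The proof has four steps. We first shorten an arbitrary safe plan to a duration of order $N(\eps^{-1}+\ln N)$. We next convert it into a step function with a prescribed first value, moving the sampling error to frequencies that the drivers attenuate. Truncating this step function gives (i). A shift argument then gives (ii) and (iii). The complete proof is in Appendix~\ref{app:filter}.
\end{proof}

\begin{remark}[Meaning of near-maximality]
Part (iii) compares the filter with all controllers, including continuous-time and nonlinear ones. Part (i) concerns interventions along the way. The necessity argument of Theorem~\ref{thm:exact} applies equally from time $t_k$. Hence the filter overrides a nominal input in $[\ulo,\uhi]$ only when no controller could still guarantee margin $\eps$.
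\end{remark}

\begin{remark}[Inexact state estimates]
Solving~\eqref{eq:gram} on a short record is ill-conditioned. Parts (i) and (ii) do not depend on doing so. Their proofs use only that $X$ is compact, contains $x(0)$, fixes the CAV speed, and does not grow with $k$. Any set-valued estimate with these properties can replace the class, and the margin is then understood relative to that estimate.
\end{remark}

\section{Analysis of the Filter}\label{sec:analysis}

\subsection{Comparison with the CBF constraints}

We first show that the slack variables in~\cite{rstc} cannot in general be removed by tuning.

\begin{proposition}[Failure of the unrelaxed CBF constraints]\label{prop:cbf}
Let $a_{j1},a_{j2}>0$ for all $j$. Suppose that the equilibrium of~\eqref{eq:hv} at some speed $v^\dagger$ has $h_i<0$ for some $i\ge1$, and that $v_{-1}(t)=v^\dagger$ for all large $t$. Then, for every initial state and every choice of $\eta_i,\alpha_0,\alpha_i$, no input satisfies~\eqref{eq:cbf} for all time while keeping $v_0$ bounded.
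\end{proposition}

\begin{proof}
Suppose that such an input exists. The HVs are stable and driven by the bounded signal $v_0$, so their states are bounded. For large $t$ we have $x_p(t)=x(t+\tau_u)$. By~\eqref{eq:cbf}, both $q_0$ and $q_i$ are bounded below and have nonnegative lower limits as $t\to\infty$. The identity $h_i(x_p)=q_i+\eta_iq_0$ then shows that $\liminf_{t\to\infty}h_i(x(t))\ge0$ and that $q_0$ is bounded.

It follows that $s_0$ is bounded, so the time average of $v_0$ tends to $v^\dagger$. Averaging~\eqref{eq:hv} along the chain shows that the time average of each HV state tends to its equilibrium at $v^\dagger$. The time average of $h_i$ thus has a negative limit, which is a contradiction.
\end{proof}

\begin{example}[Optimal velocity drivers]\label{ex:ovm}
The simulations in~\cite{rstc} use $N=4$, $v^*=20$ m/s, $s_i^*\approx24$ m, and $\psi_i=1$ s for the HVs. Their linearized coefficients are $a_{i1}\approx0.93$, $a_{i2}=1.5$, and $a_{i3}=0.9$. The equilibrium at speed $v$ has
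\[
h_i\approx4-0.36\,(v-20).
\]
This is negative at $v^\dagger=33$ m/s, which is below the speed limit of $35$ m/s used there. If the head vehicle accelerates to $33$ m/s and stays at that speed, Proposition~\ref{prop:cbf} applies, whatever the initial gap.

Robust safety is nevertheless possible. Take $[\vlo,\vhi]=[0,35]$, $[\ulo,\uhi]=[-5,5]$, and $\ve=1$. Start from the known equilibrium at $20$ m/s with zero input history, and consider the plan that brakes at a small constant rate $b$ until $v_0=\ve$. By stability, each HV stays within $O(b)$ of its equilibrium at the current CAV speed. The CAV loses only a finite distance to the head vehicle. For small $b$ and a sufficiently large initial gap, the plan therefore has margin $1/2$. By Theorems~\ref{thm:exact} and~\ref{thm:filter}, the filter with $\eps=1/2$ is then safe against every admissible head-vehicle motion, including the one above.
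\end{example}

\subsection{Optimality of the sampling period}

The factor $1/N$ in~\eqref{eq:design} cannot be avoided by any controller with a zero-order hold.

\begin{theorem}[Necessity of a sampling period of order $1/N$]\label{thm:lower}
Let all HVs be identical, with coefficients $a_1,a_2>0$ and $0\le a_3\le a_2$ that satisfy the string-instability condition $a_2^2-a_3^2<2a_1$. Let Assumption~\ref{as:r} hold, and let Assumption~\ref{as:floor} hold with $2\eps$ on the right-hand side of its inequality. There are constants $c_3$ and $N_0$, independent of $N$, such that for every $N\ge N_0$ there is a known initial state, with its history, for which:
\begin{enumerate}
\item[(i)] some controller guarantees margin $\eps$;
\item[(ii)] for every $\Delta\ge c_3/N$, every input with values in $[\ulo,\uhi]$ that is constant on each $[k\Delta,(k+1)\Delta)$ gives $h_N(x(t))<0$ at some $t\ge\tau_u$.
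\end{enumerate}
\end{theorem}

\begin{proof}
We start the chain during a short maneuver that is harmless if completed correctly. Safety of HV-$N$ forces the Laplace transform of any completion to be exponentially small where the drivers amplify. A slowly sampled completion cannot achieve this. The complete proof is in Appendix~\ref{app:lower}.
\end{proof}

The drivers of Example~\ref{ex:ovm} satisfy the conditions on $a_1,a_2,a_3$.

\section{Conclusion}

For linearized mixed traffic with known actuator and sensor delays, robust safety is equivalent to a convex planning problem against one braking trajectory. Under Assumptions~\ref{as:drivers} and~\ref{as:floor}, a filter of polynomial size attains this limit up to a margin $\eps$ and enforces the safety of every follower as a hard constraint. Its sampling period has the optimal order in $N$. The results are analytical, and we have not optimized the constants or the dependence on $\eps$. Like the theorems of~\cite{rstc}, they assume exact driver models and no disturbances acting directly on the followers. Finding the maximal safe set without these two assumptions remains open.

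\appendices

\section{Estimates for the vehicle chain}\label{app:est}

In the appendices, $t\ge0$ denotes time along a plan unless stated otherwise. We write $\|f\|=\sup_{t\ge0}|f(t)|$ and $(If)(t)=\int_0^tf$. A transfer function applied to a signal denotes the zero-state response. The notation $a\lesssim b$ means $a\le cb$, with $c$ depending only on $\kappa$ and the four limits. Set
\[
U=\max\{|\ulo|,|\uhi|\},\quad V=\vhi-\vlo,\quad\gamma=1/(4\kappa^2),
\]
and $\nu_i=v_i-\ve$. The HVs obey
\begin{equation}\label{eq:zi}
\dot z_i=A_iz_i+B_i\nu_{i-1},\quad
A_i=\begin{bmatrix}0&-1\\a_{i1}&-a_{i2}\end{bmatrix},\
B_i=\begin{bmatrix}1\\a_{i3}\end{bmatrix}.
\end{equation}
The transfer function from $\nu_{i-1}$ to $\nu_i$ is
\[
G_i(s)=\frac{a_{i3}s+a_{i1}}{s^2+a_{i2}s+a_{i1}}.
\]
Its poles have real part at most $-\min\{a_{i2}/2,a_{i1}/a_{i2}\}\le-2\gamma$. Its zero, if there is one, is also at most $-2\gamma$.

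The parameters range over a compact set, so $|e^{A_it}|\lesssim e^{-3\gamma t/2}$. Hence there are $M\ge2$ and $\Lambda\ge1$, depending only on $\kappa$, with the following two properties. First, each $sG_i(s)$ has gain at most $\Lambda$ in the norm $\|\cdot\|$. Second, solutions of $\dot z=A_iz+B_i\nu+f$ satisfy
\begin{equation}\label{eq:one}
\|z\|\le M\big(|z(0)|+\|\nu\|+\|f\|\big).
\end{equation}
Iterating along the chain gives
\begin{equation}\label{eq:chain}
\max_i\|z_i\|\le2M^N\big(\|\nu_0\|+\max_i|z_i(0)|\big).
\end{equation}
We choose $M$ so that~\eqref{eq:one} and~\eqref{eq:chain} also hold for the weighted norm $\sup_{t\ge0}e^{\gamma t}|f(t)|$.

\begin{lemma}\label{lem:basic}
(a) If all speeds stay in $[\vlo,\vhi]$, then $\|z_i\|\le R$ for all $i\ge1$.

(b) If $\|I^k\varphi\|\le\delta\Lambda^{-k}$ for $1\le k\le N+1$, then adding $\varphi$ to a plan changes each state component by an amount $\lesssim\delta$, uniformly in time.
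\end{lemma}

\begin{proof}
(a) All $|\nu_i|$ are at most $V$. Integrating the equation for $\dot\nu_i$ over $[t,t+1]$ shows that the mean of $s_i-s_i^{\mathrm e}$ on this interval has absolute value at most $\kappa(2V+2\kappa V)$. Since $|\dot s_i|\le2V$, the value at $t$ differs from the mean by at most $V$.

(b) The speed of vehicle $i\ge0$ changes by $(sG_1)\cdots(sG_i)I^{i+1}\varphi$, whose norm is at most $\delta/\Lambda$. The CAV gap changes by $-I^2\varphi$. The changes in the HV gaps are bounded by~\eqref{eq:one}.
\end{proof}

The next lemma produces inputs to which (b) applies. Its nodes are spaced quadratically, as in~\cite{gunturk}. Let
\[
\theta_j=\frac{j^2}{2N\Lambda}\quad(0\le j\le N),\qquad\beta=10N\Lambda.
\]
Let $l_j$ be the Lagrange basis polynomials for these nodes, put $b_j=-l_j'(0)$, and define
\[
(QE)(t)=\sum_{j=0}^Nb_jE(t-\theta_j).
\]
Then $Qp=\dot p$ for every polynomial $p$ of degree at most $N$. In particular, $\sum_jb_j=0$ and $\sum_jb_j\theta_j=-1$.

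\begin{lemma}\label{lem:Q}
We have $b_0=\sum_{j\ge1}1/\theta_j$ and
\begin{equation}\label{eq:b}
\sum_{j=0}^N|b_j|e^{\Lambda\theta_j}\le\beta.
\end{equation}
Let $E:\mathbb R\to\mathbb R$ be bounded, Lipschitz, and constant on $(-\infty,0]$. Then $\varphi=\dot E-QE$ satisfies
\begin{equation}\label{eq:Ik}
\|I^k\varphi\|\le2\beta\Lambda^{-k}\|E-E(0)\|,\qquad1\le k\le N+1.
\end{equation}
If $E$ has a limit at $+\infty$, then $(I\varphi)(t)\to0$.
\end{lemma}

\begin{proof}
The formula for $b_0$ follows from $l_0(\theta)=\prod_{j\ge1}(1-\theta/\theta_j)$. For $j\ge1$,
\begin{align*}
\theta_j|b_j|&=\prod_{\substack{1\le m\le N\\m\ne j}}\frac{m^2}{|m^2-j^2|}=\frac{2(N!)^2}{(N-j)!\,(N+j)!}\\
&=2\prod_{m=1}^j\Big(1-\frac{j}{N+m}\Big)\le2e^{-j^2/(2N)}=2e^{-\Lambda\theta_j}.
\end{align*}
The sum in~\eqref{eq:b} is thus at most $3\sum_{j\ge1}1/\theta_j\le\pi^2N\Lambda\le\beta$.

Subtracting a constant from $E$ does not change $\varphi$, so assume $E(0)=0$. For $t\ge0$, define
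\[
\Phi_k(t)=\sum_{j:\,\theta_j>t}b_j\frac{(t-\theta_j)^{k-1}}{(k-1)!}.
\]
The convolution kernel of $I^kQ$ is the same sum taken over $\theta_j\le t$. For $k\le N+1$, the two sums add up to the derivative of $t^{k-1}/(k-1)!$. This derivative is zero for $k=1$ and is the kernel of $I^{k-1}$ for $k\ge2$. Therefore
\[
I\varphi=E+\Phi_1*E,\qquad I^k\varphi=\Phi_k*E\quad(2\le k\le N+1).
\]
By~\eqref{eq:b}, $\int_0^\infty|\Phi_k|\le\sum_j|b_j|\theta_j^k/k!\le\beta\Lambda^{-k}$. Since $1\le\beta/\Lambda$, this proves~\eqref{eq:Ik}. The last claim follows from $\int_0^\infty\Phi_1=\sum_jb_j\theta_j=-1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:filter}}\label{app:filter}

For part (i), let $w$ be a plan with margin $\eps$ at time $t_k$, and let $u^\circ\in[\ulo,\uhi]$. We construct a solution of~\eqref{eq:lp} with $w_0=u^\circ$. The construction depends on $\xi(0)$ only through the CAV speed, which is the same for all elements of $P(t_k,X)$. The estimates below hold for each of these elements.

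\medskip
Step I: Bound the duration of the plan.

Let $\nu_i,z_i$ be the trajectories under $w$. They satisfy $\|\nu_i\|\le V$ and, by Lemma~\ref{lem:basic}(a), $\|z_i\|\le R$. For $\delta\in(0,1]$, put
\[
T_0=\frac{N\ln M}{\gamma},\quad L_1=\frac N\delta,\quad L_j=\frac{12N}{\gamma j}\quad(2\le j\le3N+1).
\]
Let $\rho$ be the distribution function of $T_0$ plus a sum of independent uniform variables on the intervals $[0,L_j]$. Then $\rho$ is nondecreasing and of class $C^{3N}$. It equals $0$ on $[0,T_0]$ and $1$ on $[T_1,\infty)$, where
\begin{equation}\label{eq:T1}
1\le T_1:=T_0+\sum_jL_j\lesssim N(\delta^{-1}+\ln N).
\end{equation}
The derivative $\dot\rho$ is a convolution of uniform densities. Differentiating the factors $2,\dots,m$ once each gives, for $1\le m\le3N$,
\begin{equation}\label{eq:rho}
\|\rho^{(m)}\|\le\frac{2^{m-1}}{L_1\cdots L_m}=\frac\delta N\,m!\Big(\frac{\gamma}{6N}\Big)^{m-1}.
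\end{equation}

Define the plan $\bar w=(1-\rho)w-\dot\rho\,\nu_0$, and denote its trajectories by bars. Then $\bar\nu_0=(1-\rho)\nu_0$, so $\bar w$ and $\bar\nu_0$ vanish after $T_1$. We claim that
\begin{equation}\label{eq:claim}
\|\bar\nu_i-(1-\rho)\nu_i\|\lesssim\delta,\qquad i=1,\dots,N.
\end{equation}
The bound~\eqref{eq:chain} would lose a factor $M^N$ here. We avoid this by expressing the error in terms of the response of HV-$i$ itself.

Let $\mathcal H$ be the set of causal convolution operators whose kernels, possibly complex, are bounded in modulus by $e^{-2\gamma t}$. Factor $G_i\cdots G_1=F_{3i}\cdots F_1$, where each driver contributes first its two pole factors $1/(s+p)$ and then its numerator $a_3s+a_1$. For a $C^1$ function $\chi$, the product rule gives
\begin{align*}
F[\chi f]&=\chi Ff-\tfrac1{s+p}[\dot\chi\,Ff], &&F=\tfrac1{s+p},\\
F[\chi f]&=\chi Ff+\dot\chi\,\tfrac{a_3}{a_3s+a_1}[Ff], &&F=a_3s+a_1.
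\end{align*}
The second identity requires $f\in C^1$ and $f(0)=0$. Both $-1/(s+p)$ and $a_3/(a_3s+a_1)$ belong to $\mathcal H$.

Put $f_n=F_n\cdots F_1\nu_0$. By induction on $n$, the signal $F_n\cdots F_1[\rho\nu_0]$ is a sum of terms
\begin{equation}\label{eq:terms}
H'\big[\rho^{(m)}H''f_n\big],\qquad0\le m\le n.
\end{equation}
There are $\binom nm$ terms for each $m$, and in each of them $H'$ and $H''$ are products of $m$ operators from $\mathcal H$ in total. For the induction step, commute $F_{n+1}$ with $H'$, apply the relevant identity with $\chi=\rho^{(m)}$, and commute $F_{n+1}$ with $H''$. If $F_{n+1}$ is a numerator, the two preceding pole factors ensure that $f_n$ is $C^1$ and vanishes at $0$. The same is then true of $H''f_n$ and $\rho^{(m)}H''f_n$, which justifies these operations.

The signal $f_{3i}$ is the zero-state part of $\nu_i$. The weighted form of~\eqref{eq:chain} bounds the remaining free response:
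\begin{equation}\label{eq:free}
|\nu_i(t)-f_{3i}(t)|\le2RM^Ne^{-\gamma t}=2Re^{\gamma(T_0-t)}.
\end{equation}
Hence $|f_{3i}|\le2R\omega_1$, where $\omega_1(t)=1+e^{\gamma(T_0-t)}$. Each operator in $\mathcal H$ has gain at most $1/\gamma$ for both norms $\|f\|$ and $\|f/\omega_1\|$. Also, $\omega_1\le2$ wherever $\rho^{(m)}\ne0$. For $n=3i$, each term~\eqref{eq:terms} therefore has norm at most $4R\gamma^{-m}\|\rho^{(m)}\|$. The term with $m=0$ is $\rho f_{3i}$, so~\eqref{eq:rho} gives
\begin{align*}
\big\|G_i\cdots G_1[\rho\nu_0]-\rho f_{3i}\big\|
&\le4R\sum_{m=1}^{3i}\frac{(3N/\gamma)^m}{m!}\|\rho^{(m)}\|\\
&\le\frac{12R\delta}{\gamma}\sum_{m\ge1}2^{1-m}=\frac{24R\delta}\gamma.
\end{align*}
Since $\rho(t)\le\delta\max\{t-T_0,0\}$, the bound~\eqref{eq:free} also gives $\|\rho(\nu_i-f_{3i})\|\le2R\delta/\gamma$. As $\bar\nu_i=\nu_i-G_i\cdots G_1[\rho\nu_0]$, the claim~\eqref{eq:claim} follows.

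We now check the constraints. The difference $\bar z_i-(1-\rho)z_i$ starts at zero and solves~\eqref{eq:zi} with input $\bar\nu_{i-1}-(1-\rho)\nu_{i-1}$ and additional forcing $\dot\rho z_i$. By~\eqref{eq:one} and~\eqref{eq:claim}, its norm is $\lesssim\delta$. Each HV constraint is affine and holds with margin $\eps$ both at $z_i$ and, by Assumption~\ref{as:floor}, at $0$. It thus holds with margin $\eps$ at $(1-\rho)z_i$, and the loss of margin at $\bar z_i$ is $\lesssim\delta$. The same convexity argument covers the CAV speed limits and, since $\|\dot\rho\,\nu_0\|\le\delta V$, the input limits.

It remains to treat $h_0$. Put $p=I\nu_0$ and $q=p+\psi_0\dot p$. Then $h_0-\eps=\Gamma-q$, where
\[
\Gamma(t)=s_0(0)-\psi_0\ve-\eps+\int_0^t(v_{-1}-\ve)\diff\theta
\]
is nondecreasing and does not depend on the plan. Fix $t$. We have $q(\theta)\le\Gamma(t)$ for $\theta\le t$, and $\Gamma(t)\ge q(0)\ge-\psi_0V$. Since $p(0)=0$, it follows that
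\[
p(\theta)\le\Gamma(t)\big(1-e^{-\theta/\psi_0}\big)\le\Gamma(t)+\psi_0Ve^{-\theta/\psi_0}.
\]
For $\bar q=I\bar\nu_0+\psi_0\bar\nu_0$, integration by parts gives
\[
\bar q(t)=(1-\rho(t))q(t)+\int_0^t\dot\rho\,p\diff\theta\le\Gamma(t)+\delta\psi_0^2V.
\]
So $h_0\ge\eps-\delta\psi_0^2V$ under $\bar w$.

Choose $\delta$ as a sufficiently small constant multiple of $\eps$. Then $\bar w$ has margin $3\eps/4$, and $T_1\lesssim N(\eps^{-1}+\ln N)$ by~\eqref{eq:T1}.

\medskip
Step II: Convert the plan into a step function.

By~\eqref{eq:design}, $\beta\Delta\le10\Lambda c_1\eps$. Take $c_1$ small enough that $\beta\Delta\le1/8$. Then also $\Delta\le1$ and $e^{\gamma\Delta}\le2$. Let $\omega_2(t)=\min\{1,e^{\gamma(T_1-t)}\}$ for $t\in\mathbb R$, and consider the Banach space of measurable functions on $[0,\infty)$ with finite norm $\|f\|_*=\|f/\omega_2\|$.

For such an $f$, let $Sf$ be the step function that equals $u^\circ$ on $[0,\Delta)$ and equals the mean of $f$ on each later sampling interval. Define
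\[
E_f(t)=\int_\Delta^t(f-Sf)\diff\theta\quad(t\ge0),
\]
and $E_f(t)=E_f(0)$ for $t<0$. This function vanishes at $j\Delta$ for all $j\ge1$. On a sampling interval, $\omega_2$ varies by a factor of at most $2$, and $\omega_2=1$ on $(-\infty,\Delta]$. Hence, on all of $\mathbb R$,
\begin{align*}
|E_f|&\le\Delta\big(4\|f\|_*+U\big)\omega_2,\\
|E_f-E_{\tilde f}|&\le4\Delta\|f-\tilde f\|_*\,\omega_2.
\end{align*}
We also have $\omega_2(t-\theta_j)\le e^{\Lambda\theta_j}\omega_2(t)$. By~\eqref{eq:b}, the map $f\mapsto\bar w+QE_f$ is therefore a contraction with constant $4\beta\Delta\le1/2$.

Let $f$ be its fixed point. Since $\|\bar w\|_*\le U$, we have $\|f\|_*\le U+(4\|f\|_*+U)/8$, so $\|f\|_*\le9U/4$. Consequently,
\begin{equation}\label{eq:E}
|E_f|\le10\Delta U\omega_2,\qquad|f-\bar w|\le10\beta\Delta U\omega_2.
\end{equation}
Set $\hat w=Sf$. The fixed-point equation gives
\[
\bar w-\hat w=(f-Sf)-QE_f=\dot E_f-QE_f.
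\]
Lemma~\ref{lem:Q} now yields $\int_0^\infty(\bar w-\hat w)=0$ and
\[
\|I^m(\bar w-\hat w)\|\le40\beta\Delta U\Lambda^{-m},\qquad1\le m\le N+1.
\]
By Lemma~\ref{lem:basic}(b), the states under $\hat w$ and $\bar w$ differ by an amount $\lesssim\beta\Delta$. By~\eqref{eq:E}, each value of $\hat w$ after the first is within $10\beta\Delta U$ of a mean of $\bar w$. For small enough $c_1$, the plan $\hat w$ thus takes values in $[\ulo,\uhi]$ and gives $g_\ell\ge5\eps/8$ at all times.

\medskip
Step III: Truncate the step function and prove (i).

Let $T_2=(K-1)\Delta$ and $\vartheta=e^{-\gamma(T_2-T_1)}$. By~\eqref{eq:design} and the bound on $T_1$, we can make $T_2-T_1$ exceed any fixed multiple of $N/\eps$ by increasing $c_2$. Since $2N/\eps\ge N+\ln(1/\eps)$, we can thus make $M^N\vartheta$ smaller than any fixed positive multiple of $\eps$.

For $t\ge T_2$, the bound~\eqref{eq:E} gives $|\hat w(t)|\lesssim\beta\Delta\,\vartheta e^{-\gamma(t-T_2)}$. Keep $\hat w$ on $[0,T_2)$, replace it by
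\[
w_{K-1}=\frac1\Delta\int_{T_2}^\infty\hat w\diff t
\]
on $[T_2,K\Delta)$, and set it to zero afterwards. We have $|w_{K-1}|\lesssim N\vartheta\le M^N\vartheta$, so~\eqref{eq:lpa} holds for large $c_2$. The new plan has the same total integral as $\bar w$, which gives~\eqref{eq:lpc}.

The change in the CAV speed is zero before $T_2$ and is $\lesssim\vartheta e^{-\gamma(t-T_2)}$ afterwards. The change in the CAV gap is therefore $\lesssim\vartheta$. By~\eqref{eq:chain}, the changes in the HV states are $\lesssim M^N\vartheta$. For large $c_2$, all $g_\ell$ thus remain at least $\eps/2$ at all times. Lemma~\ref{lem:basic}(a) then gives $\|z_i\|\le R$, so~\eqref{eq:lpb} holds. Hence $u^\circ\in\mathcal U_k$, which proves (i).

\medskip
Step IV: Prove recursive feasibility and safety.

Take any solution of~\eqref{eq:lp} at time $t_k$. Following the finite-determination idea of~\cite{gilbert}, we first show that~\eqref{eq:lpb} holds for all $j\ge0$. After plan time $K\Delta$, the CAV travels at speed $\ve$. Its speed constraints then hold with margin $\eps$, and $h_0$ is nondecreasing. For $\theta\ge K\Delta$, the weighted form of~\eqref{eq:chain} gives
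\[
|z_i(K\Delta+\theta)|\le2RM^Ne^{-\gamma K\Delta}\le\frac{\eps}{2(1+\kappa)}
\]
if $c_2$ is large enough. With Assumption~\ref{as:floor} and $R\ge1$, this proves~\eqref{eq:lpb} for $j\ge2K$.

Suppose that $w_0$ is applied, and use the plan $(w_1,\dots,w_{K-1},0)$ at time $t_{k+1}$. By~\eqref{eq:order}, each new prediction at plan time $\theta$ equals an old prediction at $\theta+\Delta$ plus a nonnegative multiple of $D$. The shifted plan therefore satisfies~\eqref{eq:lp}, and $\mathcal U_{k+1}\ne\emptyset$.

In the same way, the true state $x(t_k+\tau_u)$ equals an element of $P(t_k,X)$ plus a nonnegative multiple of $D$. At this time, $g_\ell\ge\eps/2$ and $|\nu_0|,|z_i|\le R$. The variables $(\nu_0,z_1,\dots,z_N)$ obey a linear system whose matrix has absolute row sums at most $3\kappa$ and whose input is bounded by $U$. On an interval of length $\Delta\le1$, these variables and their derivatives are thus $\lesssim1$ in absolute value. Moreover, $\dot s_0\ge-\nu_0$. Hence $-\dot g_\ell\lesssim1$ on $[t_k+\tau_u,t_{k+1}+\tau_u]$, and $g_\ell\ge0$ there if $c_1$ is small enough. This proves (ii).

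Finally, suppose that some controller guarantees margin $\eps$. By Theorem~\ref{thm:exact}, every class has margin $\eps$ at time $0$. By (i), $\mathcal U_0=[\ulo,\uhi]$ for every class, so the first input of the filter lies in $\mathcal U_0$. Induction using (ii) proves (iii). \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Choose $\kappa$ so that the parameter bounds in Assumption~\ref{as:drivers} hold. In this appendix, constants may depend on all the fixed data, including $\eps$, but not on $N$, $\Delta$, or the input. We write $G$ and $\psi$ for the common transfer function and time headway of the HVs, and $\mathrm i$ for the imaginary unit.

\medskip
Step I: Construct the initial state.

Let the head vehicle travel at speed $\ve$. Start the delay-free system at the equilibrium with speed $\ve$ and $h_0=2\eps$. Apply $\varphi=\dot E-QE$, where
\[
E(t)=\eta\max\{\theta_1-|t-\theta_1|,\ 0\}.
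\]
Since $\beta\theta_1=5$, Lemma~\ref{lem:Q} gives $\|\varphi\|\le6\eta$ and $\|I^k\varphi\|\le10\eta\Lambda^{-k}$ for $1\le k\le N+1$. By Lemma~\ref{lem:basic}(b), we can fix $\eta>0$, independently of $N$, so that this maneuver has margin $\eps$. Put $t_*=\theta_1/4=1/(8N\Lambda)$. As $b_0\theta_1<2$,
\begin{equation}\label{eq:pulse}
\varphi(t)=\eta(1-b_0t)\ge\eta/2\qquad\text{for }0<t\le t_*.
\end{equation}

Extend this trajectory by the equilibrium to negative times. Choose $x(0)$ and the histories by shifting it in time, so that $x(\tau_u)$ is its state at $t_*$ when $r\equiv\rlo$. The remainder of $\varphi$ is a plan with margin $\eps$. Theorem~\ref{thm:exact} then gives (i).

For (ii), suppose that a step input with period $\Delta\ge1/N$ and values $w_j\in[\ulo,\uhi]$ keeps $h_N\ge0$. Let $f$ equal $\varphi$ on $[0,t_*)$, followed by this step input. Then $\|f\|\le U$. Applied from the equilibrium, $f$ keeps $h_N\ge0$ for all $t\ge0$. Let $F$ be the Laplace transform of $f$, so that $|F(s)|\le U/\re s$ for $\re s>0$. We bound $F$ from both sides at
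\[
s_\Delta=(1+2\pi\mathrm i)/\Delta.
\]

\medskip
Step II: Derive a lower bound from the zero-order hold.

Since $e^{-s_\Delta\Delta}=e^{-1}$,
\begin{align*}
s_\Delta e^{s_\Delta t_*}F(s_\Delta)={}&\int_0^{t_*}s_\Delta e^{s_\Delta(t_*-t)}\varphi(t)\diff t\\
&+(1-e^{-1})\sum_{j\ge0}w_je^{-j}.
\end{align*}
The last term is real, whatever the values $w_j$ are. In the integral, $\theta=(t_*-t)/\Delta$ lies in $[0,1/8]$, so
\[
\operatorname{Im}\big(s_\Delta e^{s_\Delta(t_*-t)}\big)=\frac{e^\theta}{\Delta}(\sin2\pi\theta+2\pi\cos2\pi\theta)\ge\frac4\Delta.
\]
Using~\eqref{eq:pulse} and $|s_\Delta e^{s_\Delta t_*}|\le8/\Delta$, we obtain
\begin{equation}\label{eq:low}
|F(s_\Delta)|\ge\frac{\eta t_*}4=\frac{\eta}{32N\Lambda}.
\end{equation}

\medskip
Step III: Derive an upper bound from safety.

The function $h_N$ grows at most linearly, and its Laplace transform is
\[
Z(s)=\frac{s_N^{\mathrm e}-\psi\ve}{s}+\frac{1-(1+\psi s)G(s)}{s^2}\,G(s)^{N-1}F(s).
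\]
Since $h_N\ge0$, we have $|Z(s)|\le Z(\re s)$. For real $s>0$, the condition $a_3\le a_2$ gives $0<G(s)\le1$. Hence $Z$ is bounded on each compact subset of $\re s>0$, uniformly in $N$ and $f$.

String instability gives $|G(\mathrm i\omega)|>1$ for $0<\omega^2<2a_1+a_3^2-a_2^2$. By continuity, there are $\lambda>0$ and a closed disc $\mathbb D=\{|\zeta-\zeta_0|\le\varrho\}$ in $\re\zeta>0$ on which $|G(1/\zeta)|\ge e^\lambda$. For $s=1/\zeta$ with $\zeta\in\mathbb D$, the factor $1-(1+\psi s)G(s)$ does not vanish, because $|1+\psi s|>1$. The bound on $Z$ therefore gives
\begin{equation}\label{eq:small}
|F(1/\zeta)|\le c_4e^{-\lambda N},\qquad\zeta\in\mathbb D.
\end{equation}

We carry this bound to $\zeta_1=1/s_\Delta$ by the classical two-constants argument. Let $\sigma=\Delta/(2+8\pi^2)$, so that $\re\zeta_1=2\sigma$. On $\re\zeta\ge\sigma$, define
\[
\Psi(\zeta)=\frac{\sigma F(1/\zeta)}{U\zeta^2},\qquad
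\Theta(\zeta)=\frac{\zeta-\zeta_0}{\zeta+\bar\zeta_0-2\sigma}.
\]
Since $|F(1/\zeta)|\le U|\zeta|^2/\re\zeta$, we have $|\Psi|\le1$. There is a constant $\Delta_0>0$ such that, for $\Delta\le\Delta_0$, the disc $\mathbb D$ lies in $\re\zeta>2\sigma$ and, by~\eqref{eq:small}, $|\Psi|\le e^{-\lambda N}$ on $\mathbb D$.

We have $|\Theta|=1$ on $\re\zeta=\sigma$. Outside the interior of $\mathbb D$, we have $|\Theta|\ge\Theta_*:=\varrho/(\varrho+2\re\zeta_0)$. Thus the function
\[
\ln|\Psi|-\frac{\lambda N}{\ln(1/\Theta_*)}\ln|\Theta|
\]
is subharmonic and bounded above on $\{\re\zeta>\sigma\}\setminus\mathbb D$, and it is nonpositive at every finite boundary point. By the Phragm\'en--Lindel\"of maximum principle, it is nonpositive at $\zeta_1$. Furthermore,
\[
-2\ln|\Theta(\zeta_1)|\ge1-|\Theta(\zeta_1)|^2=\frac{4\sigma(\re\zeta_0-\sigma)}{|\zeta_1+\bar\zeta_0-2\sigma|^2},
\]
which is at least a positive constant times $\Delta$. Hence $|\Psi(\zeta_1)|\le e^{-c_5N\Delta}$ for some $c_5>0$.

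Since $|F(s_\Delta)|=2U\Delta|\Psi(\zeta_1)|$, comparison with~\eqref{eq:low} gives
\begin{equation}\label{eq:final}
\frac{\eta}{64U\Lambda}\le N\Delta\,e^{-c_5N\Delta}\qquad\text{whenever }\frac1N\le\Delta\le\Delta_0.
\end{equation}
Choose $c_3\ge1$ so that this inequality fails whenever $N\Delta\ge c_3$, and choose $N_0\ge2c_3/\Delta_0$. By subdividing its intervals, we can regard any step input with period at least $c_3/N$ as one with period in $[c_3/N,2c_3/N]$. For $N\ge N_0$, this contradicts~\eqref{eq:final} and proves (ii). \hfill$\square$

\begin{thebibliography}{99}

\bibitem{stern} R.~E. Stern \emph{et al.}, ``Dissipation of stop-and-go waves via control of autonomous vehicles: Field experiments,'' \emph{Transp. Res. Part C}, vol.~89, 2018.

\bibitem{lcc} J.~Wang, Y.~Zheng, C.~Chen, Q.~Xu, and K.~Li, ``Leading cruise control in mixed traffic flow: System modeling, controllability, and string stability,'' \emph{IEEE Trans. Intell. Transp. Syst.}, vol.~23, 2022.

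\bibitem{ames} A.~D. Ames, S.~Coogan, M.~Egerstedt, G.~Notomista, K.~Sreenath, and P.~Tabuada, ``Control barrier functions: Theory and applications,'' in \emph{Proc. European Control Conf.}, 2019.

\bibitem{stc} C.~Zhao, H.~Yu, and T.~G. Molnar, ``Safety-critical traffic control by connected automated vehicles,'' arXiv:2301.04833, 2023.

\bibitem{molnar} T.~G. Molnar, A.~K. Kiss, A.~D. Ames, and G.~Orosz, ``Safety-critical control with input delay in dynamic environment,'' arXiv:2112.08445, 2021.

\bibitem{rstc} C.~Zhao and H.~Yu, ``Robust safety for mixed-autonomy traffic with delays and disturbances,'' arXiv:2310.04007, 2023.

\bibitem{pair} C.~Zhao, T.~G. Molnar, and H.~Yu, ``Leveraging cooperative connected automated vehicles for mixed traffic safety,'' arXiv:2406.11508, 2024.

\bibitem{kiss} A.~K. Kiss, E.~Da\c{s}, T.~G. Molnar, and A.~D. Ames, ``Integral control barrier functions with input delay: Prediction, feasibility, and robustness,'' arXiv:2603.24566, 2026.

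\bibitem{barkai} G.~Barkai, J.~Kreiss, V.~S. Varma, and I.-C. Mor\u{a}rescu, ``Transient-safe platooning via dynamic headway,'' arXiv:2606.16374, 2026.

\bibitem{lygeros} J.~Lygeros, D.~N. Godbole, and S.~Sastry, ``Verified hybrid controllers for automated vehicles,'' \emph{IEEE Trans. Autom. Control}, vol.~43, 1998.

\bibitem{hafner} M.~R. Hafner and D.~Del Vecchio, ``Computational tools for the safety control of a class of piecewise continuous systems with imperfect information on a partial order,'' \emph{SIAM J. Control Optim.}, vol.~49, 2011.

\bibitem{wabersich} K.~P. Wabersich and M.~N. Zeilinger, ``A predictive safety filter for learning-based control of constrained nonlinear dynamical systems,'' \emph{Automatica}, vol.~129, 2021.

\bibitem{pek} C.~Pek and M.~Althoff, ``Fail-safe motion planning for online verification of autonomous vehicles using convex optimization,'' \emph{IEEE Trans. Robot.}, vol.~37, 2021.

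\bibitem{ohnemus} J.~Ohnemus, A.~Didier, A.~Aboudonia, A.~Carron, and M.~N. Zeilinger, ``Distributed predictive control barrier functions: Towards scalable safety certification in modular multi-agent systems,'' arXiv:2603.29560, 2026.

\bibitem{xu} J.~Xu, Y.~Sayed, and B.~Alrifaee, ``Safeguarding multi-agent reinforcement learning for connected and automated vehicles with recursively feasible control barrier functions,'' arXiv:2611.04957, 2026.

\bibitem{rungger} M.~Rungger and P.~Tabuada, ``Computing robust controlled invariant sets of linear systems,'' arXiv:1601.00416, 2016.

\bibitem{fiacchini} M.~Fiacchini and M.~Alamir, ``Computing control invariant sets is easy,'' arXiv:1708.04797, 2017.

\bibitem{kaynama} S.~Kaynama, J.~H. Gillula, and C.~J. Tomlin, ``A sampling-based approach to scalable constraint satisfaction in linear sampled-data systems---Part I: Computation,'' arXiv:1405.2363, 2014.

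\bibitem{liu} Z.~Liu, L.~Yang, and N.~Ozay, ``Scalable computation of controlled invariant sets for discrete-time linear systems with input delays,'' arXiv:2003.04953, 2020.

\bibitem{hormander} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.

\bibitem{gunturk} C.~S. G\"unt\"urk, ``One-bit sigma-delta quantization with exponential accuracy,'' \emph{Comm. Pure Appl. Math.}, vol.~56, 2003.

\bibitem{deift} P.~Deift, C.~S. G\"unt\"urk, and F.~Krahmer, ``An optimal family of exponentially accurate one-bit sigma-delta quantization schemes,'' arXiv:1001.5079, 2010.

\bibitem{watanabe} K.~Watanabe and M.~Ito, ``An observer for linear feedback control laws of multivariable systems with multiple delays in controls and outputs,'' \emph{Syst. Control Lett.}, vol.~1, 1981.

\bibitem{gilbert} E.~G. Gilbert and K.~T. Tan, ``Linear systems with state and control constraints: The theory and application of maximal output admissible sets,'' \emph{IEEE Trans. Autom. Control}, vol.~36, 1991.

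\end{thebibliography}

\end{document}
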